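# Falsification without Widening in Causal Effect Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal effects in subgroups excluded from a randomized trial are often estimated from several observational studies, of which only one may be valid. Hussain et al. (2022) reject the studies that disagree with the trial, and report the smallest interval containing the confidence intervals of the rest. To pay for the test they widen each interval from level $1-\alpha$ to $1-\alpha/2$, so the result can be wider than if nothing had been tested. We show that this payment is avoidable. Reject a study when its validation $p$-value is below $\alpha/(2-\alpha)$ times the largest such $p$-value, and combine the *unadjusted* intervals of the survivors. In the normal model this has coverage at least $1-\alpha$ for any number of studies, any biases, and any correlation among studies. We require only that validation and extrapolated estimates be independent, as they are asymptotically for standard estimators on disjoint subgroups. The constant is sharp, and the rule is optimal on every dataset: each valid monotone rule retains every study that ours retains, apart from exact ties. We also characterize all rules that need no widening, and show that the phenomenon disappears for one-sided bounds and non-convex unions.

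## 1 Introduction

Treatment decisions are often needed for patients who were not eligible for the relevant randomized controlled trial (RCT). Observational analyses cover these patients, but may be biased and may disagree. Hussain et al. [7] assume that at least one analysis is valid. They test each analysis against the trial on *validation effects*, which both sources can estimate, and use the survivors for the *extrapolated effect*.

Their procedure, ExPCS, spends $\alpha/2$ on the test and $\alpha/2$ on the intervals. Its natural competitor, Simple Union, skips the test and reports the hull of all the $1-\alpha$ intervals. They observe in a footnote that Simple Union need not contain the ExPCS interval. This can change a conclusion.

**Example 1.1** (Falsification can lose a finding). Suppose three analyses estimate an extrapolated effect as $2.1$, $2.3$ and $6.0$, each with standard error $1$. On a single validation subgroup their $p$-values are $0.60$, $0.20$ and $0.001$. At $\alpha=0.05$, Simple Union reports $[0.14,\,7.96]$. ExPCS rejects the third analysis and reports $[-0.14,\,4.54]$. Discarding a refuted study has removed the evidence that the effect is positive.

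We would like to report $[0.14,\,4.26]$, the hull of the two surviving unadjusted intervals. *We ask whether falsification can be free, in the sense that it only ever shrinks the interval and coverage stays at $1-\alpha$.* There is reason for doubt. A useful test sometimes rejects the valid study, and that study's own interval has no coverage to spare.

The answer is nevertheless yes, for two reasons. First, when a biased study survives *alongside* the valid one, their hull overcovers, because it can miss in essentially one direction only. Second, if studies are judged relative to the best-fitting one, then eliminating the valid study is much less likely than retaining both. We find the exact rate at which the first effect pays for wrong eliminations (Theorem 2.1). We show that a threshold on ratios of $p$-values meets this rate, whatever dependence the shared trial induces (Theorem 3.1), and that no monotone rule can reject more (Theorem 3.2). The guarantee holds asymptotically with estimated variances and arbitrarily drifting biases (Theorem 3.3). In Example 1.1, the procedure returns $[0.14,\,4.26]$.

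## 2 Setup and Motivating Examples

### 2.1 Notation and Assumptions

There are $K$ observational estimators, indexed by $[K]=\{1,\dots,K\}$, and $d\ge1$ validation subgroups. We fix one extrapolated subgroup, with effect $\tau$. Estimator $k$ provides two things:

- a vector $T_k\in\mathbb R^d$ of standardized differences between its validation estimates and those of the RCT;
- an estimate $\hat\tau_k$ of $\tau$, with standard error $s_k>0$.

Let $Z_k=(\hat\tau_k-\tau)/s_k$. We write $\phi,\Phi$ for the standard normal density and distribution function, and $z_a=\Phi^{-1}(1-a)$. Until Theorem 3.3 we work in the limiting normal model.

**Assumption 2.1** (Normal model).

- (a) $(T_1,\dots,T_K)$ is jointly normal, with $T_k\sim\mathcal N(\mu_k,I_d)$.
- (b) $Z_k\sim\mathcal N(c_k,1)$ for each $k$. The joint law of $Z=(Z_1,\dots,Z_K)$ is arbitrary.
- (c) $(T_1,\dots,T_K)$ is independent of $Z$.

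**Assumption 2.2** (One valid estimator). There is an unknown $v\in[K]$ with $\mu_v=0$ and $c_v=0$.

The other biases are unrestricted, so an estimator may be unbiased for the validation effects and badly biased for $\tau$. The covariances between estimators are unknown and may be singular. They matter, because every $T_k$ contains the same trial error.

*Remark 2.1.* Joint normality and part (c) go beyond the assumptions of [7], but hold in the limit for the estimators used there. Suppose each estimate is asymptotically linear, with an influence function that vanishes outside its own subgroup. Influence functions for different subgroups then have product zero. The corresponding estimates are therefore asymptotically normal and independent, however the datasets overlap. Within-subgroup differences in means have this form, as do the cross-fitted doubly robust estimators in Appendices C and D of [7].

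The validation $p$-values are
$$p_k=F(\|T_k\|),\qquad F(r)=\mathbb P(\|\xi\|>r),\qquad \xi\sim\mathcal N(0,I_d).$$
All results hold for either of two norms. The Euclidean norm gives the $\chi^2$ test. The maximum norm gives the statistic used in [7], with its exact $p$-value. For the maximum norm we also assume that each $\operatorname{Cov}(T_k,T_j)$ is diagonal, as it is in Remark 2.1.

For a set $S\subseteq[K]$ of survivors and a level $\beta\in(0,1)$, define
$$I_k(\beta)=[\hat\tau_k-z_{\beta/2}s_k,\ \hat\tau_k+z_{\beta/2}s_k],\qquad C(S,\beta)=\operatorname{conv}\bigcup_{k\in S}I_k(\beta).$$
Simple Union is $C([K],\alpha)$. ExPCS is $C(S,\alpha/2)$ with $S=\{k:\|T_k\|_\infty\le z_{\alpha/(4d)}\}$. The interval $C(S,\beta)$ misses $\tau$ exactly when
$$Z_k>z_{\beta/2}\ \text{ for all }k\in S,\qquad\text{or}\qquad Z_k<-z_{\beta/2}\ \text{ for all }k\in S. \tag{1}$$

### 2.2 Two Estimators

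The following examples show where coverage is lost and where it can be recovered.

**Example 2.1** (An absolute threshold is not free). Let $K=2$ and $d=1$. Reject $k$ when $p_k<\gamma$, but keep the better estimator if both fail. Suppose the trial error dominates, so that $T_1=\xi$ and $T_2=\xi-2z_{\gamma/2}$. Almost surely exactly one estimator survives, and it is the biased one with probability $\gamma/2$. As $c_2\to\infty$, the coverage of $C(S,\alpha)$ tends to $(1-\gamma/2)(1-\alpha)<1-\alpha$.

**Example 2.2** (Ambiguity pays for mistakes). Let $K=2$, $v=1$ and $c_2\to\infty$, and let $S$ be nonempty. The interval $C(S,\alpha)$ misses with probability $\alpha$ if $S=\{1\}$, with probability $1$ if $S=\{2\}$, and with probability only $\alpha/2$ if $S=\{1,2\}$. Coverage is therefore preserved exactly when
$$(1-\alpha)\,\mathbb P(S=\{2\})\le\tfrac\alpha2\,\mathbb P(S=\{1,2\}).$$

### 2.3 When Is Falsification Free?

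The condition in Example 2.2 extends to a complete characterization. Put
$$\lambda_\alpha=\frac{\alpha}{2-\alpha}.$$

**Theorem 2.1** (Characterization). *Let $S$ be any random subset of $[K]$, and fix $v\in[K]$ and $\alpha\in(0,1)$. The following are equivalent.*

1. *$\mathbb P(\tau\in C(S,\alpha))\ge1-\alpha$ for every $Z$ that is independent of $S$ and has marginals $\mathcal N(c_k,1)$ with $c_v=0$.*
2. *With $\lambda=\lambda_\alpha$,*
$$\mathbb P(S\subseteq H)\le\lambda\,\mathbb P(S\cap H\ne\varnothing)\qquad\text{for every }H\subseteq[K]\setminus\{v\}. \tag{2}$$

Taking $H=\varnothing$ shows that $S$ must be nonempty almost surely. Beyond that, (2) bounds a conditional error rate. Given that some member of a group of suspects survives, the chance that only members of that group survive must be at most $\lambda_\alpha$. All proofs are in Appendix A.

## 3 Meta-Algorithm for Extrapolation without Widening

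For $\lambda\in(0,1)$, define the *ratio rule*
$$S_\lambda=\{k:\ p_k\ge\lambda\max_jp_j\}.$$

> **Algorithm 1** (Relative falsification)
>
> **Input:** level $\alpha$; for each $k$, the statistic $T_k$, estimate $\hat\tau_k$ and standard error $s_k$.
>
> 1. Compute $p_k=F(\|T_k\|)$ for each $k$.
> 2. Set $\hat S=\{k:\ p_k\ge\frac{\alpha}{2-\alpha}\max_jp_j\}$.
>
> **Return:** $\hat C=\big[\min_{k\in\hat S}(\hat\tau_k-z_{\alpha/2}s_k),\ \max_{k\in\hat S}(\hat\tau_k+z_{\alpha/2}s_k)\big]$.

The algorithm needs the same summary statistics as ExPCS, and no covariances between estimators. At $\alpha=0.05$, it rejects an estimator when another has a $p$-value more than 39 times as large. By construction, $\hat C$ is never empty and is always contained in Simple Union.

**Theorem 3.1** (Properties of the ratio rule). *Fix $d\ge1$ and $\lambda,\beta\in(0,1)$.*

1. *Taking the infimum over all $K$ and all laws satisfying Assumptions 2.1 and 2.2,*
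$$\inf\ \mathbb P\big(\tau\in C(S_\lambda,\beta)\big)=\min\{1-\beta,\ (1-\lambda)(1-\beta/2)\}.$$
*In particular, Algorithm 1 has coverage at least $1-\alpha$, and $\lambda_\alpha$ cannot be increased.*
2. *Let $r_\lambda=F^{-1}(\lambda)$. Under the same assumptions, every $k$ with $\|\mu_k\|\ge r_\lambda$ satisfies*
$$\mathbb P(k\in S_\lambda)\le2F\Big(\frac{\|\mu_k\|-r_\lambda}{2}\Big).$$

The first part says that the threshold costs nothing until it reaches $\beta/(2-\beta)$. It also gives the whole trade-off: intervals at any level $\beta\le\alpha$ can be paired with $\lambda=(2\alpha-\beta)/(2-\beta)$.

The second part says that estimators with large validation bias are removed, except with exponentially small probability. When all but the valid estimator have such biases, $\hat C$ *equals* $I_v(\alpha)$ with high probability. This is the interval we would report if we knew $v$. In the same situation ExPCS is empty with probability up to $\alpha/2$, and is otherwise about 14% longer at $\alpha=0.05$.

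We next compare the ratio rule with other ways of using the $p$-values.

**Definition 3.1** (Monotone rule). A *rule* assigns a set $S(p)\subseteq[K]$, measurably, to every $K$ and every $p\in(0,1)^K$. It is *monotone* if both of the following hold.

- Whether $k$ survives depends only on $p_k$ and the multiset of the other $p$-values.
- A rejected estimator stays rejected when its own $p$-value is lowered, another $p$-value is raised, or another estimator is added.

The class includes absolute thresholds, ratio rules, keeping the best few estimators, and thresholding the weights $p_k/\sum_jp_j$.

**Theorem 3.2** (Pointwise optimality). *Fix $d$. Suppose a monotone rule satisfies $\mathbb P(\tau\in C(S(p),\alpha))\ge1-\alpha$ for all $K$ and all laws satisfying Assumptions 2.1 and 2.2. Then for every $K$ and every $p\in(0,1)^K$,*
$$S(p)\supseteq\{k:\ p_k>\lambda_\alpha\max_jp_j\}.$$

The ratio rule is itself monotone and valid. Apart from exact ties at the threshold, Algorithm 1 therefore returns the smallest interval in this class on every dataset. No choice of loss function or alternative is involved.

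*Remark 3.1.* The proof also shows that the widening in [7] is necessary for the test used there. An absolute threshold at level $\gamma$ has worst-case coverage at most $(1-\gamma)(1-\beta)$, even if the best estimator is always retained. The improvement comes from changing the test.

Finally, we allow approximate normality and estimated variances.

**Theorem 3.3** (Asymptotic coverage). *Fix $K$ and $d$, and consider a sequence of problems indexed by the sample size $N$, in which*
$$T_k=A_k(\mu_k+E_k),\qquad Z_k=a_k(c_k+e_k).$$
*Suppose $A_k\to I_d$ and $a_k\to1$ in probability, and $(E_k,e_k)_{k\le K}$ converges in distribution to a centered vector satisfying Assumption 2.1. The deterministic biases $\mu_k,c_k$ may vary arbitrarily with $N$, subject to Assumption 2.2. Then*
$$\liminf_{N\to\infty}\mathbb P(\tau\in\hat C)\ge1-\alpha .$$
*If also $\|\mu_k\|\to\infty$ for every $k\neq v$, with $v$ fixed, then $\mathbb P(\hat C=I_v(\alpha))\to1$.*

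Here $A_k$ and $a_k$ represent the error in the estimated standard errors. The theorem includes unstandardized biases of order $N^{-1/2}$, which is the regime where falsification makes mistakes. One could also avoid widening asymptotically by sending the level of an absolute threshold to zero, but that test loses all power in this regime.

## 4 The Roles of the Shared Trial and the Convex Hull

The dependence created by a common trial is what forces the relative threshold. When the $p$-values are independent, the test in ExPCS itself becomes free after a small repair.

**Proposition 4.1** (Independent validation statistics). *Suppose Assumptions 2.1 and 2.2 hold, and $p_v$ is independent of the vector of other $p$-values. Let $0<\gamma\le\lambda_\alpha$. Let $S$ be the first nonempty set among*
$$\{k:p_k\ge\gamma\},\quad\{k:p_k\ge\gamma^2\},\quad\{k:p_k\ge\gamma^3\},\quad\dots$$
*Then $C(S,\alpha)$ has coverage at least $1-\alpha$.*

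With the maximum norm, we may take $\gamma=F(z_{\alpha/(4d)})\le\alpha/2$. The resulting interval lies inside Simple Union, and also inside ExPCS whenever the latter is nonempty. Theorem 3.2 shows that this rule is not valid for general dependence.

The gain in Example 2.2 required the output to be a two-sided interval. Otherwise no procedure can recover it, even one that uses all the data.

**Proposition 4.2** (No free falsification for unions or one-sided bounds). *Let $K=2$ and $s_1=s_2=1$. Let $\hat\tau_1,\hat\tau_2$ be independent with means $\tau_1,\tau_2$, and let $(T_1,T_2)$ have a fixed nonsingular covariance matrix. Take either $J_k=I_k(\alpha)$ for both $k$, or $J_k=[\hat\tau_k-z_\alpha,\infty)$ for both $k$.*

*Let $C\subseteq J_1\cup J_2$ be any confidence set with coverage at least $1-\alpha$ for all biases satisfying Assumption 2.2. Fix any $\mu_1$ and $\tau_1$, and let estimator 2 be valid. Then*
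$$\liminf_{\tau_2\to\infty}\mathbb P(\tau_1\in C)\ge1-\alpha .$$

Such a set must keep the wrong value $\tau_1$, however strongly the trial refutes estimator 1. For Algorithm 1, the corresponding limit superior is exponentially small in $\|\mu_1\|^2$, by Theorem 3.1. Taking the convex hull looks like a conservative step, but it is what pays for the test.

## 5 Related Work

**Testing before taking a union.** The closest work is [7]. Kang et al. [9, Theorem 3.2] earlier gave a pretest-and-union construction for possibly invalid instruments. Both divide $\alpha$ between the test and the intervals, in the manner of Berger and Boos [2]. To our knowledge, no earlier procedure of this kind has a nontrivial test and exact coverage with unadjusted intervals. Undercoverage after ordinary model selection is well known [11].

**Overcoverage of hulls.** The fact that a wide interval can miss in essentially one direction only is due to Imbens and Manski [8]. Bei [1] shortens confidence intervals for union bounds using conditional inference, and Stoye [15] spends the coverage gained by never being empty on a smaller critical value. These methods adjust critical values and do not use validation data. We spend the slack on removing estimators, which can shorten the interval by the full size of their bias.

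**Comparison with the best candidate.** Retaining candidates that are close to the best is an old idea, found in subset selection [5] and Occam's window [12]. Guo and Richardson [4] retain two models when the data cannot distinguish them. Ratios of $p$-values give conditional error control for independent tests [13], and the calculation in Proposition 4.1 is of that kind. Rank verification [6, 14] gives conditional guarantees for comparisons of means. We also borrow the device of conditioning on Gaussian regression residuals from selective inference [10]. Our contribution here is that a fixed ratio satisfies (2) for every group $H$, in every dimension and under unknown correlation, and that (2) is exactly what coverage requires.

**Triangulation.** Bhattacharya et al. [3] weight causal estimates by model diagnostics and conduct inference on the weighted functional. Yang et al. [16] give pointwise asymptotically valid confidence sets when at least one causal model is correct. Our guarantee concerns the causal effect itself and allows the biases to drift with the sample size.

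## 6 Discussion and Limitations

Falsification need not widen a confidence interval. Comparing each validation $p$-value with the largest one, at the ratio $\alpha/(2-\alpha)$, preserves coverage and is optimal among monotone rules. The result has several limits.

- **Independence is used.** It can fail when, for example, a parametric outcome model is shared across subgroups. Without Assumption 2.1(c), we have only the union bound $1-\alpha-\lambda_\alpha$, which holds because $v$ survives whenever $p_v\ge\lambda_\alpha$.
- **Algorithm 1 is not always inside ExPCS.** It can retain an estimator that ExPCS rejects, particularly when no estimator fits well. Theorem 3.2 shows that this is unavoidable for monotone rules with unadjusted intervals.
- **Optimality is relative to a class.** Rules designed for a particular $K$ or a known covariance may do better, as may procedures that also change the critical values.
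- **The output is never empty.** It therefore gives no warning when every study is biased. The value $\max_kp_k$ is a valid $p$-value for Assumption 2.2 and should be reported with the interval.

Our results are theoretical, and we have not evaluated the procedure on data.

## Appendix A Proofs

*Proof sketch.* We first show that condition (2) implies coverage, by grouping estimators according to the size of their bias. We then verify (2) for the ratio rule, by a one-dimensional argument along rays of $T_v$. Last, we construct configurations that defeat every more aggressive monotone rule.

### A.1 From conditional errors to coverage

**Lemma A.1.** *Let $S$ satisfy (2) for some $\lambda\in(0,1)$. Let $Z$ be independent of $S$, with $Z_k\sim\mathcal N(c_k,1)$ and $c_v=0$. We allow $c_k=\pm\infty$, meaning $Z_k=c_k$. Then*
$$\mathbb P(\tau\notin C(S,\beta))\le\max\{\beta,\ 1-(1-\lambda)(1-\beta/2)\}.$$

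*Proof.* Write $z=z_{\beta/2}>0$. By (2), $S$ is nonempty almost surely. Put $\underline c=\min_{k\in S}|c_k|$ and $\bar c=\max_{k\in S}|c_k|$.

Condition on $S$. Replacing $Z$ by $-Z$ if necessary, assume that some survivor has $c_k=\bar c$. That survivor shows that the second event in (1) has probability at most $\Phi(-\bar c-z)$. A survivor with $|c_k|=\underline c$ shows that the first event has probability at most $\Phi(\underline c-z)$. Hence
$$\begin{aligned}\mathbb P(\tau\notin C(S,\beta)\mid S)&\le\Phi(\underline c-z)+\Phi(-\bar c-z)\\&=\beta+\int_0^\infty\big[\phi(x-z)\mathbf 1\{\underline c>x\}-\phi(x+z)\mathbf 1\{\bar c>x\}\big]\,dx .\end{aligned}$$

For $x\ge0$, the set $H_x=\{k:|c_k|>x\}$ excludes $v$. So (2) gives
$$\mathbb P(\underline c>x)=\mathbb P(S\subseteq H_x)\le\lambda\,\mathbb P(S\cap H_x\neq\varnothing)=\lambda\,\mathbb P(\bar c>x).$$
Define $\psi(x)=\lambda\phi(x-z)-\phi(x+z)=\phi(x+z)(\lambda e^{2xz}-1)$. Taking expectations,
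$$\mathbb P(\tau\notin C(S,\beta))-\beta\le\int_0^\infty\psi(x)\,\mathbb P(\bar c>x)\,dx=\mathbb E\int_0^{\bar c}\psi(x)\,dx .$$

The function $\psi$ is first negative and then positive. Thus $\int_0^y\psi$ is maximized over $y\in[0,\infty]$ at an endpoint, where it equals $0$ or $\lambda(1-\beta/2)-\beta/2$. Adding $\beta$ gives the claim. ∎

**Proof of Theorem 2.1.** Since $(1-\lambda_\alpha)(1-\alpha/2)=1-\alpha$, Lemma A.1 shows that statement 2 implies statement 1.

For the converse, fix $H\not\ni v$. Take $Z_k=\zeta+c\,\mathbf 1\{k\in H\}$, with $\zeta\sim\mathcal N(0,1)$ independent of $S$. When $H=\varnothing$, the miss probability is $\alpha+(1-\alpha)\mathbb P(S=\varnothing)$, so $S$ is nonempty almost surely.

For general $H$, put $a=\mathbb P(S\subseteq H)$ and $b=\mathbb P(S\cap H\ne\varnothing)$, and let $c\to\infty$. By (1), the conditional miss probability tends to $1$ if $S\subseteq H$, to $\alpha$ if $S\cap H=\varnothing$, and to $\alpha/2$ otherwise. Therefore
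$$\alpha\ge a+\alpha(1-b)+\tfrac\alpha2(b-a)=\alpha+(1-\tfrac\alpha2)(a-\lambda_\alpha b),$$
which is (2). ∎

### A.2 The ratio rule under arbitrary correlation

**Lemma A.2.** *For either norm, the following hold.*

1. *$\log F$ is concave on $[0,\infty)$.*
2. *A vector $\xi\sim\mathcal N(0,I_d)$ can be written as $x_\theta(R)$, where $R=\|\xi\|$ is independent of $\theta$, the path $x_\theta:[0,\infty)\to\mathbb R^d$ is 1-Lipschitz, and $\|x_\theta(r)\|=r$.*

*Proof.* Let $\Psi=2\Phi-1$, which is positive and concave on $(0,\infty)$. The density $f$ of $R$ is proportional to $r^{d-1}e^{-r^2/2}$ for the Euclidean norm, and to $\Psi(r)^{d-1}\phi(r)$ for the maximum norm. Both are log-concave. Hence
$$\frac{F(r)}{f(r)}=\int_0^\infty\frac{f(r+s)}{f(r)}\,ds$$
is nonincreasing in $r$, which proves part 1.

For the Euclidean norm, part 2 is the polar decomposition $x_\theta(r)=r\theta$.

For the maximum norm, the variables $U_i=\operatorname{sign}(\xi_i)\Psi(|\xi_i|)$ are independent and uniform on $(-1,1)$. So $\theta=U/\|U\|_\infty$ is independent of $\|U\|_\infty=\Psi(R)$. Set
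$$x_{\theta,i}(r)=\operatorname{sign}(\theta_i)\,\Psi^{-1}\big(|\theta_i|\Psi(r)\big).$$
Then $\xi=x_\theta(R)$ and $\|x_\theta(r)\|_\infty=r$. Since $|x_{\theta,i}(r)|\le r$, we have
$$|x_{\theta,i}'(r)|=\frac{|\theta_i|\,\phi(r)}{\phi(x_{\theta,i}(r))}\le1 .\qquad∎$$

**Lemma A.3.** *Under Assumption 2.1(a) with $\mu_v=0$, the set $S_\lambda$ satisfies (2) for every $\lambda\in(0,1)$.*

*Proof.* Since $S_\lambda$ is never empty, we may assume $H\neq\varnothing$. Let $G=[K]\setminus H$, so that $v\in G$.

*Step 1: reduction to one dimension.* Let $B_k=\operatorname{Cov}(T_k,T_v)$ and $W_k=T_k-B_kT_v$. By joint normality, $W=(W_k)_k$ is independent of $T_v$. Each $B_k$ has operator norm at most one. For the Euclidean norm this follows from Cauchy–Schwarz, and for the maximum norm it holds because $B_k$ is a diagonal matrix of correlations.

Write $T_v=x_\theta(R)$ as in Lemma A.2, and condition on $(W,\theta)$. Only $R$ remains random, and its survival function is still $F$. The functions
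$$g(r)=\min_{k\in G}\|W_k+B_kx_\theta(r)\|,\qquad h(r)=\min_{k\in H}\|W_k+B_kx_\theta(r)\|$$
are 1-Lipschitz, and $g(r)\le r$ because $v\in G$. The largest $p$-values in $G$ and $H$ are $F(g(R))$ and $F(h(R))$. Consequently,
$$S_\lambda\subseteq H\iff F(g(R))<\lambda F(h(R)),$$
$$S_\lambda\cap H\ne\varnothing\iff F(h(R))\ge\lambda F(g(R)).$$

*Step 2: the first crossing.* Let $D=\{r\ge0:F(g(r))<\lambda F(h(r))\}$. If $D$ is empty, the conditional version of (2) is trivial. Otherwise let $r_0=\inf D$, $g_0=g(r_0)$ and $h_0=h(r_0)$.

Since $F(g(0))=1>\lambda$, continuity gives $r_0>0$ and
$$F(g_0)=\lambda F(h_0).$$
Put $w=g_0-h_0$. Then $0<w\le g_0\le r_0$. Also
$$\mathbb P(S_\lambda\subseteq H\mid W,\theta)\le F(r_0). \tag{3}$$

*Step 3: both groups survive just before the crossing.* Let $r\in[r_0-w,r_0)$. As $r\notin D$, some member of $G$ survives when $R=r$. The Lipschitz property gives $h(r)\le h_0+w=g_0$ and $g(r)\ge g_0-w=h_0$. Hence
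$$F(h(r))\ge F(g_0)=\lambda F(h_0)\ge\lambda F(g(r)),$$
so some member of $H$ survives too.

By concavity of $\log F$ and $r_0\ge g_0$,
$$\frac{F(r_0-w)}{F(r_0)}\ge\frac{F(g_0-w)}{F(g_0)}=\frac1\lambda .$$
The conditional probability that both groups have survivors is therefore at least
$$F(r_0-w)-F(r_0)\ge(\lambda^{-1}-1)F(r_0).$$

The event $S_\lambda\cap H\ne\varnothing$ is the disjoint union of this event and $S_\lambda\subseteq H$. Combining with (3),
$$\mathbb P(S_\lambda\cap H\ne\varnothing\mid W,\theta)\ge\lambda^{-1}\,\mathbb P(S_\lambda\subseteq H\mid W,\theta).$$
Taking expectations completes the proof. ∎

### A.3 Least favorable configurations

For $0<u<t$ and an integer $m\ge1$, say that a rule has property $\mathcal R(t,u,m)$ if it rejects every estimator $k$ with $\|T_k\|\ge t$ whenever at least $m$ other estimators have $\|T_j\|\le u$.

**Lemma A.4.** *If a rule has property $\mathcal R(t,u,m)$, then over all $K$ and all laws satisfying Assumptions 2.1 and 2.2,*
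$$\sup\ \mathbb P(\tau\notin C(S,\beta))\ge\beta+(1-\tfrac\beta2)F(t)-\tfrac\beta2F(u).$$

*Proof.* Fix $\varepsilon\in(0,u)$, $L>t$ and $c>0$, and write $z=z_{\beta/2}$. Each $x$ in the shell $\{t\le\|x\|\le L\}$ is at distance $u-\varepsilon<u$ from the point $x\,(1+(u-\varepsilon)/\|x\|)$, whose norm is at least $t+u-\varepsilon$. By compactness, there is a finite set $Y\subseteq\{\|y\|\ge t+u-\varepsilon\}$ such that every point of the shell is within $u$ of a point of $Y$.

Let $G$ consist of $m+1$ estimators with $\mu_k=0$ and $c_k=0$. Let $H$ contain, for each $y\in Y$, $m$ estimators with $\mu_k=y$ and $c_k=c$. Set
$$T_k=\mu_k-\xi,\qquad Z_k=c_k+\zeta,$$
with independent $\xi\sim\mathcal N(0,I_d)$ and $\zeta\sim\mathcal N(0,1)$. This law satisfies the assumptions for either norm. Condition on $\xi$, and consider three cases.

- If $\|\xi\|<u-\varepsilon$, then $\|T_k\|<u$ on $G$ and $\|T_k\|>t$ on $H$. All of $H$ is rejected, and the miss probability is at least $\beta$.
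- If $t\le\|\xi\|\le L$, then $\|T_k\|\ge t$ on $G$, and at least $m$ members of $H$ have $\|T_k\|\le u$. All of $G$ is rejected, and the miss probability is at least $\Phi(c-z)$.
- Otherwise the miss probability is at least $\beta/2$, since $\zeta>z$ always causes a miss.

Now let $c\to\infty$, $L\to\infty$ and $\varepsilon\to0$. The supremum is at least
$$\beta(1-F(u))+F(t)+\tfrac\beta2\big(F(u)-F(t)\big),$$
which equals the stated bound. ∎

### A.4 Proofs for Section 3

**Proof of Theorem 3.1.** (1) Lemmas A.1 and A.3, with Assumption 2.1(c), give the lower bound on coverage.

For the upper bound, $K=1$ gives coverage $1-\beta$. The ratio rule also has property $\mathcal R(t,u,1)$ whenever $F(t)<\lambda F(u)$. Letting $F(u)\to1$ and $F(t)\to\lambda$ in Lemma A.4 shows that the worst-case miss probability is at least
$$\tfrac\beta2+\lambda(1-\tfrac\beta2)=1-(1-\lambda)(1-\tfrac\beta2).$$

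(2) Since $\log F$ is concave and vanishes at zero, $F(x+y)\le F(x)F(y)$. If $k\in S_\lambda$, then
$$F(\|T_k\|)\ge F(r_\lambda)F(\|T_v\|)\ge F(r_\lambda+\|T_v\|),$$
so $\|T_k\|\le r_\lambda+\|T_v\|$. It follows that
$$\|\mu_k\|-r_\lambda\le\|T_v\|+\|T_k-\mu_k\|.$$
At least one term on the right is at least half of the left side, and each term has survival function $F$. A union bound finishes the proof. ∎

**Proof of Theorem 3.2.** Suppose that $k\notin S(p)$ for some $p\in(0,1)^K$ with $p_k>\lambda_\alpha b$, where $b=\max_jp_j$. Choose $a\in(\lambda_\alpha b,\ p_k)$, and set
$$t=F^{-1}(a),\qquad u=F^{-1}(b),\qquad m=\max\{1,K-1\}.$$
Then $0<u<t$.

Consider any configuration in which an estimator has $p$-value at most $a$ and at least $m$ others have $p$-values at least $b$. Up to relabeling, it is obtained from $p$ by lowering $p_k$, raising the other $K-1$ values, and adding estimators. By monotonicity that estimator is rejected, so the rule has property $\mathcal R(t,u,m)$.

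By Lemma A.4, the worst-case miss probability is at least
$$\alpha+(1-\tfrac\alpha2)(a-\lambda_\alpha b)>\alpha,$$
a contradiction. ∎

**Proof of Remark 3.1.** The rule has property $\mathcal R(t,u,1)$ whenever $F(t)<\gamma$ and $0<u<t$. Let $u\to t$ and $F(t)\to\gamma$ in Lemma A.4. The worst-case miss probability is at least $\beta+(1-\beta)\gamma$. ∎

**Proof of Theorem 3.3.** Choose a subsequence along which the miss probability tends to its limit superior. Passing to a further subsequence, we may assume that $v$ is fixed, that each $c_k$ converges in $[-\infty,\infty]$, and that each $\mu_k$ either converges or has norm tending to infinity.

If $\|\mu_k\|\to\infty$, then $p_k\to0$ in probability, whereas $p_v$ converges in distribution to a uniform variable. With probability tending to one, such a $k$ is rejected and does not attain $\max_jp_j$. We may therefore delete all such estimators. The same argument proves the last claim of the theorem.

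For the remaining estimators, $(T,Z)$ converges in distribution to a vector satisfying Assumptions 2.1 and 2.2, with some $c_k$ possibly infinite. For all but countably many $\lambda\in(\lambda_\alpha,1)$, no limiting ratio $p_k/p_j$ has an atom at $\lambda$. No limiting $Z_k$ has an atom at $\pm z_{\alpha/2}$. For such $\lambda$, the boundary of the event (1) with $S=S_\lambda$ and $\beta=\alpha$ is null under the limit law.

Since $S_\lambda\subseteq\hat S$, the portmanteau theorem and Lemmas A.1 and A.3 give
$$\limsup_N\mathbb P(\tau\notin\hat C)\le\max\{\alpha,\ 1-(1-\lambda)(1-\alpha/2)\}.$$
Let $\lambda\downarrow\lambda_\alpha$ through such values. ∎

### A.5 Proofs for Section 4

**Proof of Proposition 4.1.** The set $S$ is nonempty, so by Theorem 2.1 it suffices to verify (2) for nonempty $H\not\ni v$. Condition on all $p$-values except $p_v$, which remains uniform. Let $n\ge0$ satisfy
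$$\gamma^{n+1}\le\max_{k\in H}p_k<\gamma^n.$$

If some $j\notin H\cup\{v\}$ has $p_j\ge\gamma^{n+1}$, then $S\subseteq H$ is impossible. Otherwise $S\subseteq H$ exactly when $p_v<\gamma^{n+1}$, and $S\cap H\neq\varnothing$ exactly when $p_v<\gamma^n$. The ratio of these two probabilities is $\gamma\le\lambda_\alpha$. Averaging gives (2). ∎

**Proof of Proposition 4.2.** Let $\mathbb Q$ be the law with the same $\tau_1,\tau_2$ but with $\mu_1=\mu_2=0$. Under $\mathbb Q$, estimator 1 is valid for the target $\tau_1$. Hence
$$\mathbb Q(\tau_1\in C)\ge1-\alpha=\mathbb Q(\tau_1\in J_1).$$
Since $C\subseteq J_1\cup J_2$, this implies
$$\mathbb Q(\tau_1\in J_1\setminus C)\le\mathbb Q(\tau_1\in C\setminus J_1)\le\mathbb Q(\tau_1\in J_2)\longrightarrow0\qquad\text{as }\tau_2\to\infty .$$

The likelihood ratio $d\mathbb P/d\mathbb Q$ is a function of $(T_1,T_2)$ alone. Its second moment under $\mathbb Q$ is finite and does not depend on $\tau_2$. By Cauchy–Schwarz, $\mathbb P(\tau_1\in J_1\setminus C)\to0$ as well. Since $\mathbb P(\tau_1\in J_1)=1-\alpha$, the result follows. ∎
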